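# Selective Attention as Nash Bargaining: The Implicit Bias of Exponential Query Temperatures under Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective self-attention multiplies the logits of each query by a learned inverse temperature. A positive temperature cannot change how a query ranks its keys, yet we show that learning it changes the ranking that training finds. We study one attention head with fixed embeddings, trained by gradient flow on the cross-entropy of its attention map. Suppose that each query token has its own inverse temperature $e^{\theta}$, that the target maps are realizable, and that each query token ignores at least one key. We prove that this nonconvex flow drives the loss to its infimum from every initialization. The key-query matrix converges in direction to the *Nash bargaining solution* among the query tokens, which takes the place of the max-margin solution of vanilla attention. When the targets are uniform on their supports, this direction maximizes the product of the token margins, and each temperature becomes proportional to the margin of its token. For separable one-hot targets, the limit satisfies a dimension-free bound on its margin-weighted test error that is optimal up to a constant. For every sample size $m\ge5$ we also give a high-dimensional distribution on which its test error is at most $4/\sqrt m$, while vanilla attention trained from zero has test error at least $1-4/\sqrt m$.

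## 1 Introduction

An attention head decides which keys a query prefers and how strongly it prefers them. Zhang et al. [1] proposed to assign these decisions to different parameters. Their Selective Self-Attention (SSA) layer replaces the attention map $\mathbb S(XWq)$ by $\mathbb S(\tau(q)XWq)$. Here $\mathbb S$ is the softmax, $X$ holds the keys, $W$ is the combined key-query matrix, and $\tau(q)$ is a learned inverse temperature.

The theory in [1] concerns the existence of good weights: without a temperature, similar queries with different attention maps force $W$ to be large. The authors expect this to slow down training and to harm test accuracy. Both expectations concern the weights that training actually finds. For vanilla attention, those weights are known to align with a support vector machine (SVM) that maximizes the smallest margin over all queries [3, 4]. With a learned temperature the loss is no longer convex, and to our knowledge neither its convergence nor its limit has been established.

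We determine both, for gradient flow on a single head with fixed embeddings. The SVM lets a few hard queries dictate the matrix that all queries share. With an exponential temperature, a hard query compensates by becoming colder, and $W$ balances the relative gains of all query tokens. Our contributions are as follows.

- **Global convergence.** The loss has a Lyapunov function for every positive increasing per-token gate (Lemma 1). On realizable data, the flow reaches the optimal loss from every initialization, both for the exponential gate and for gates bounded away from $0$ and $\infty$. This can fail when the temperature is placed on the keys.

- **Nash bargaining.** Take the per-token exponential gate and realizable data in which each query token ignores some key. Then $W$ stays within bounded distance of the ray through the Nash bargaining solution, and the same convex program determines the temperatures (Theorem 1). On separable one-hot targets, bounded per-token gates still converge to the SVM (Proposition 1).

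- **Shared temperature modules.** Let $\log\tau$ be linear in fixed features whose convex hull avoids the origin. For one-hot targets and a small initial loss, the limit is a weighted Nash solution. Its weights are dual variables of a one-class SVM on the features (Theorem 2).

- **Generalization.** For separable one-hot targets and independently sampled query tokens, the Nash limit has margin-weighted test error at most $1/\sqrt{m+1}$ in every dimension (Theorem 3). For each $m\ge5$ and each compact interval of positive temperatures, there is a distribution on which its test error is at most $4/\sqrt m$. On that distribution, every temperature network confined to the interval has test error at least $1-4/\sqrt m$ when trained from $W=0$ (Theorem 4).

## 2 Related Work

**Implicit bias of attention:** Gradient descent on separable logistic regression converges in direction to the SVM [2], and Tarzanagh et al. [3] developed this connection for attention. The closest result to Theorem 1 is due to Li et al. [4]. They show that vanilla attention trained by next-token prediction learns a diverging SVM component and a finite soft component. Our soft and hard constraints follow their decomposition and that of Thrampoulidis [5]. Comparing the trajectory with a reference point of logarithmic norm follows Ji and Telgarsky [6]. The global results in [2, 4, 5, 6] rely on convexity of the loss.

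**Nonconvex models:** Homogeneous networks and several of their relatives approach stationary points of a max-margin problem once they separate the data [7, 8, 9]. An exponential gate is not homogeneous or quasi-homogeneous, and it violates the polynomial growth condition of [9]. Limits other than the SVM can also arise from a different optimizer, as in the barrier path of [10]. Our optimizer is plain gradient flow.

**Temperature scaling:** Fixed class or group temperatures lead to cost-sensitive SVMs [11, 12]. Learned per-example temperatures were used empirically in [13], and learned query temperatures in [1]. We characterize where the learned values go.

**Bargaining and generalization:** The product objective is due to Nash [14], and Lemma 2 is its standard characterization by proportional fairness [15]. Related objectives have been imposed explicitly in classification [16] and multi-task learning [17]. Here the objective emerges from ordinary cross-entropy training. Theorem 3 uses the classical leave-one-out method (see [18]). The private coordinates in Theorem 4 are a familiar way to make a max-margin classifier memorize [19].

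## 3 Methodology: Training a Selective Attention Layer

Inner products and norms are Euclidean or Frobenius. The training set is finite. Example $n$ has a query token $i(n)\in[N]$, a query embedding $q_n\in\mathbb R^d$, a key matrix $X_n$ with rows $x_{nj}$, a weight $\omega_n>0$, and a target distribution $p_n$ on its keys. The loss of token $i$ is the convex function
$$\ell_i(M)=\sum_{n:\,i(n)=i}\omega_n\,\mathrm{KL}\big(p_n\,\|\,\mathbb S(X_nMq_n)\big).$$
Up to a constant, this is the cross-entropy of a model that samples the next token from its attention map.

**Definition 1 (Selective gradient flow).** A *gate* is a smooth function $g:\mathbb R\to(0,\infty)$ with $g'>0$. Token $i$ has inverse temperature $\tau_i=g(\theta_i)$, and the loss is $\mathcal L(W,\theta)=\sum_i\ell_i(\tau_iW)$. With $G_i=\nabla\ell_i(\tau_iW)$, the gradient flow is
$$\dot W=-\sum_i\tau_iG_i,\qquad \dot\theta_i=-g'(\theta_i)\langle G_i,W\rangle. \tag{1}$$

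By time $t$, a gradient flow of a nonnegative loss travels a distance of at most $\sqrt{t\mathcal L(0)}$. Hence all flows in this paper exist for all times.

• **Gates.** The *exponential gate* is $g=\exp$. A gate is *bounded* if $\tau_-=\inf g>0$ and $\tau_+=\sup g<\infty$. The parameterization of [1], at a fixed position beyond the first and with its positional term frozen, corresponds to the bounded gate $c+\tanh$ with $c>1$.

• **Hard constraints.** Key $j$ is *relevant* in example $n$ if $p_{nj}>0$. Let $\mathcal Z_i$ list the matrices $(x_{nj}-x_{nk})q_n^\top$ with $i(n)=i$, $j$ relevant and $k$ irrelevant. The *margin* of token $i$ is
$$\gamma_i(W)=\min_{Z\in\mathcal Z_i}\langle W,Z\rangle,$$
with $\gamma_i=+\infty$ if the list is empty.

• **Soft constraints.** Let $\mathcal A_i$ list the pairs $(A,\beta)=\big((x_{nj}-x_{nk})q_n^\top,\ \log(p_{nj}/p_{nk})\big)$ with $i(n)=i$ and $j,k$ both relevant. At temperatures $T_i=1/\tau_i$, the relevant keys receive the correct proportions exactly when $(W,T)$ lies in the linear space
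$$\mathcal V=\{(W,T):\ \langle W,A\rangle=\beta T_i\ \text{ for all } i \text{ and } (A,\beta)\in\mathcal A_i\}.$$
Let $\mathcal S=\{W:(W,0)\in\mathcal V\}$, and let $\mathcal T\subseteq\mathbb R^N$ be the projection of $\mathcal V$ onto $T$.

• **Targets.** The targets are *flat* if each is uniform on its relevant keys. In that case $\mathcal T=\mathbb R^N$. They are *one-hot* if each example has at least two keys and exactly one is relevant. In that case also $\mathcal S=\mathbb R^{d\times d}$.

**Assumption 1 (Realizability).** For some $\theta$, $\inf_W\mathcal L(W,\theta)=0$.

**Assumption 2 (Sparsity).** Every list $\mathcal Z_i$ is nonempty.

Assumption 1 allows targets that vanilla attention cannot fit. For one-hot targets it says that some $W$ has all margins positive. The graph attention map studied in [1] is flat, and it satisfies both assumptions when the token embeddings are linearly independent.

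## 4 Theoretical Insights into Learned Temperatures

We first show that training succeeds, then identify its limit, and finally study that limit on unseen queries. The longer proofs are in Appendix A.

### 4.1 The benefits of a query temperature for optimization

Fix a reference point $(W^\circ,\theta^\circ)$, and put $\tau_i^\circ=g(\theta_i^\circ)$ and $y_i=\tau_i/\tau_i^\circ$. Define
$$V=\frac12\|W-W^\circ\|^2+\sum_i\int_{\theta_i^\circ}^{\theta_i}\Big(\frac{g(u)}{\tau_i^\circ}-1\Big)\frac{g(u)}{g'(u)}\,du. \tag{2}$$
Each integral is nonnegative because $g$ is increasing. For the exponential gate it equals $\psi(y_i)$, where $\psi(y)=y-1-\log y$.

**Lemma 1.** *For every gate, dataset and reference point, the flow (1) satisfies*
$$\dot V\le-\sum_iy_i\big[\ell_i(\tau_iW)-\ell_i(\tau_i^\circ W^\circ)\big].$$

*Proof.* By (1),
$$\dot V=-\sum_i\tau_i\langle G_i,W-W^\circ\rangle-\sum_i(y_i-1)\tau_i\langle G_i,W\rangle=\sum_iy_i\langle G_i,\tau_i^\circ W^\circ-\tau_iW\rangle .$$
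Now apply the convexity of each $\ell_i$. ∎

This settles the behavior of bounded gates.

**Proposition 1.** *Let the gate be bounded, and let $\kappa=\tau_+/\tau_-$. The following hold from every initialization.*

*(a) For every dataset and reference point, $\mathcal L(t)\le\kappa V(0)/t+\kappa^2\mathcal L(W^\circ,\theta^\circ)$.*

*(b) If the targets are one-hot and Assumption 1 holds, then $W/\|W\|$ converges to $U^{\rm svm}=\arg\max_{\|W\|\le1}\min_i\gamma_i(W)$.*

**From smaller norms to shorter training.** Part (a) turns the norm gap observed in [1] into a gap in training time. Take two keys at unit distance and two unit queries at distance $\delta\le1$. Give the queries unit weights and target log-odds $3/2$ and $5/2$. The gate $2+\tanh$ fits both with $\|W^\circ\|\le2$, so from zero initialization the loss is $O(1/t)$ uniformly in $\delta$. Vanilla attention needs $\|W\|\ge1/(2\delta)$ to get below a small absolute loss, which takes time $\Omega(\delta^{-2})$.

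**Comparison to key temperatures.** Lemma 1 works because each example involves a single temperature. With temperatures on the keys, the flow can be trapped. Let $d=1$ and $q=1$, and take the contexts $\{1,2\}$ and $\{0,1\}$ with targets generated by vanilla attention at $W=1$. With exponential key gates $\tau_1,\tau_2$, the log-odds of the larger key are $(2\tau_2-\tau_1)W$ and $\tau_1W$.

The point $(W,\tau_1,\tau_2)=(-1,3,1)$ fits the first context exactly. If the second has a small enough weight, the loss at this point is below the loss at $W=0$, which does not depend on the gates. A flow started nearby therefore keeps $W<0$ and never fits the second context. This supports the choice in [1] to leave the keys unscaled.

### 4.2 The effect of token-aware temperature on the limit

An exponential gate changes the direction to which $W$ converges.

**Definition 2 (Nash solution).** The *Nash solution* $(U,T^\star)$ is the maximizer of
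$$\sum_{i=1}^N\log T_i\quad\text{subject to}\quad W\in\mathcal S,\quad\|W\|\le1,\quad T\in\mathcal T,\quad 0<T_i\le\gamma_i(W). \tag{3}$$

For flat targets, $T_i^\star=\gamma_i(U)$ and
$$U=\arg\max_{W\in\mathcal S,\ \|W\|\le1}\ \prod_{i=1}^N\gamma_i(W).$$

**Lemma 2.** *Under Assumptions 1 and 2, the Nash solution exists and is unique, and $\|U\|=1$. For all $W\in\mathcal S$ and $T\in\mathcal T$ with $0\le T_i\le\gamma_i(W)$,*
$$\frac1N\sum_i\frac{T_i}{T_i^\star}\le\langle W,U\rangle. \tag{4}$$

*Proof.* The feasible set is convex and bounded, and it is nonempty by Lemma 3(c) in the appendix. The objective tends to $-\infty$ as any $T_i\to0$, so a maximizer exists. Strict concavity makes $T^\star$ unique. Every optimal $W$ has norm one, since otherwise $(W,T^\star)$ could be scaled up. A convex subset of the unit sphere is a single point, so $U$ is unique.

For $\varepsilon\ge0$, the pair $(U+\varepsilon W,\,T^\star+\varepsilon T)/\|U+\varepsilon W\|$ is feasible. Differentiating its objective at $\varepsilon=0$ gives (4). ∎

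Our main result is the following.

**Theorem 1.** *Let $g=\exp$, and start the flow (1) at any point. Under Assumption 1, $\mathcal L(t)=O((\log t)^{2N}/t)$. If Assumption 2 also holds, then as $t\to\infty$,*
$$W(t)=\sqrt{2N\log\log t}\;U+O(1),\qquad \frac1{\tau_i(t)}=(1+o(1))\,\frac{\|W(t)\|}{\log t}\;T_i^\star .$$
*The implied constants depend on the data and the initialization.*

In particular, $W/\|W\|=U+O(1/\|W\|)$. This form of the result is unchanged by any rescaling of time, including normalization of the gradient.

The limit can be anticipated from a conservation law. For $g=\exp$, the flow (1) keeps
$$\tfrac12\|W\|^2-\sum_i\log\tau_i \tag{5}$$
constant. Token $i$ needs a logit gap of about $\log t$, so its $\log\tau_i$ must make up for $-\log\gamma_i(W)$. By (5), these costs add. The sum of the log-margins thus plays the role that the smallest margin plays in vanilla attention.

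**Comparison to vanilla attention.** For flat targets, apply (4) with $T_i=\gamma_i(W)$. No unit matrix in $\mathcal S$ with nonnegative margins can improve the margins of more than a $1/k$ fraction of the tokens by a factor $k$. This holds however close the hardest queries are to each other. The SVM optimizes only the smallest margin, which two nearly identical queries can make arbitrarily small.

### 4.3 The effect of sharing the temperature module

In practice a small network computes the temperature from the token and its position. We model training of its output layer by setting $\tau_n=\exp\langle a,\phi_n\rangle$, where $\phi_n$ is an arbitrary fixed feature vector of example $n$. We run gradient flow on $(W,a)$, and write $\gamma_n(W)$ for the margin of the single example $n$.

Let $\phi^\star$ be the point of smallest norm in the convex hull of the features, and let
$$\mathcal P=\Big\{\alpha\ge0:\ \sum_n\alpha_n=1,\ \sum_n\alpha_n\phi_n=\phi^\star\Big\}.$$
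We assume $\phi^\star\ne0$, which holds whenever the module has a bias term. Then $\mathcal P$ is the set of normalized dual solutions of the one-class SVM $\min\{\|a\|^2:\langle a,\phi_n\rangle\ge1\ \forall n\}$. It does not depend on the targets. On the cone $\mathcal K=\{W:\gamma_n(W)\ge0\ \forall n\}$ define
$$\mathcal N(W)=\min_{\alpha\in\mathcal P}\ \prod_n\gamma_n(W)^{\alpha_n},\qquad\text{with }0^0=1.$$

**Theorem 2.** *Suppose that the targets are one-hot, $\phi^\star\ne0$, and $\mathcal L(0)<(\min_n\omega_n)\log2$. Then $\mathcal N$ has a unique maximizer $U$ on $\{W\in\mathcal K:\|W\|\le1\}$. Moreover $\mathcal L\to0$, $\|W\|\to\infty$, and*
$$W=\|W\|\,U+O(\log\|W\|),\qquad a=\tfrac12\|W\|^2\phi^\star+O(\log\|W\|).$$

The condition on $\mathcal L(0)$ is the usual one in [7]. It implies that the initial model ranks the training keys correctly. The features then decide how the margins are traded against each other:

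| Features $\phi_n$ | Objective maximized by the limit |
|---|---|
| Nonzero constant | Smallest margin, as in the SVM |
| One-hot token | Product of the token margins |
| One-hot token and one-hot position, with all pairs present | Smallest expected log-margin over couplings of a uniform token and a uniform position |
| $(1,f_n)$ for a scalar $f_n\ge0$, such as token frequency | Smallest margin among the examples with the smallest $f_n$ |

In the last row, all other examples are only required to have nonnegative margin in the limit direction. A very small module can therefore give all the bargaining power to one token.

### 4.4 The benefits of the Nash limit for unseen queries

Positive temperatures do not affect rankings, so all the models above predict their top key from $W$ alone. Any difference in their test accuracy comes from the implicit bias.

**Sampling setup:** Each token $\xi$ of a countable vocabulary carries a fixed finite nonempty set of one-hot examples. These define $\mathcal Z_\xi$, $\gamma_\xi$ and $R_\xi=\max_{Z\in\mathcal Z_\xi}\|Z\|$. We train on $m\ge1$ tokens drawn independently from a distribution, and test on a fresh draw $\xi$. A matrix $W$ *errs* on $\xi$ if $\gamma_\xi(W)\le0$. Let $U_m$ be the Nash solution of the distinct training tokens, which is the limit in Theorem 1.

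**Theorem 3.** *If a unit matrix $W^\star$ has $\gamma_\xi(W^\star)>0$ for every token, then*
$$\mathbb E\left[\frac{\gamma_\xi(W^\star)}{R_\xi}\,\mathbf 1\{U_m\text{ errs on }\xi\}\right]\le\frac1{\sqrt{m+1}}.$$
*For every rule that outputs a matrix in place of $U_m$, some such distribution in dimension $2m$ makes the left side at least $1/(4\sqrt{2m})$.*

Hence, for every $\gamma>0$, the expected test error is at most
$$\mathbb P\big(\gamma_\xi(W^\star)<\gamma R_\xi\big)+\frac1{\gamma\sqrt{m+1}}.$$
Hard tokens cost at most their own probability. For vanilla attention, two rare and nearly identical queries can spoil the predictions for almost all other tokens.

**Theorem 4.** *Fix $m\ge5$ and $0<\tau_-\le\tau_+<\infty$. There is a distribution as in Theorem 3, in dimension $m^2+3$, with the following properties.*

*(a) The Nash limit $U_m$ errs on a fresh token with probability at most $4/\sqrt m$.*

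*(b) Let the inverse temperature be computed by any smooth network that has its own parameters and takes values in $[\tau_-,\tau_+]$. Train it jointly with $W$ by gradient flow from $W=0$. Then the training loss tends to zero. With probability at least $1-4/\sqrt m$, the matrix $W(t)$ errs on a fresh token for all large $t$.*

The probabilities are over the training sample and the fresh token. Vanilla attention is the case $\tau_-=\tau_+=1$.

## 5 Conclusions, Limitations, and Future Directions

A learned query temperature affects both how sharply a head attends and which keys it learns to prefer. In the settings studied here, a bounded per-token gate can shorten training but keeps the SVM limit. An exponential gate replaces that limit by the Nash bargaining solution, which protects the other queries from a few hard ones.

**Future research.** The natural next cases are separately trained key and query matrices, trained hidden layers in the temperature module, and queries that ignore no key. The results also suggest comparing exponential and $\tanh$ gates in language models.

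**Limitations.** We analyze gradient flow on one head with fixed embeddings, and our limit theorems require realizable targets. The exponential gate differs from the gate implemented in [1]. The limits are asymptotic, with data-dependent constants, and $\|W\|$ grows very slowly in unnormalized time. The distribution in Theorem 4 depends on the sample size. We report no experiments.

## References

[1] X. Zhang, X. Chang, M. Li, A. Roy-Chowdhury, J. Chen, S. Oymak. Selective attention: Enhancing transformer through principled context control. NeurIPS, 2024.

[2] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[3] D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.

[4] Y. Li, Y. Huang, M. E. Ildiz, A. S. Rawat, S. Oymak. Mechanics of next token prediction with self-attention. AISTATS, 2024.

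[5] C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. NeurIPS, 2024.

[6] Z. Ji, M. Telgarsky. The implicit bias of gradient descent on nonseparable data. COLT, 2019.

[7] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[8] D. Kunin, A. Yamamura, C. Ma, S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. ICLR, 2023.

[9] Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.

[10] X. Wang, C. Cao, Y. Song, R. Bi, P. Yu. Stability annealing selects the implicit bias of smoothed sign descent: A rate-indexed barrier path on separable data. arXiv:2607.06013, 2026.

[11] G. R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. NeurIPS, 2021.

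[12] Y. Lu, W. Ji, Z. Izzo, L. Ying. Importance tempering: Group robustness for overparameterized models. arXiv:2209.08745, 2022.

[13] S. Saxena, O. Tuzel, D. DeCoste. Data parameters: A new family of parameters for learning a differentiable curriculum. NeurIPS, 2019.

[14] J. Nash. The bargaining problem. Econometrica, 1950.

[15] F. Kelly, A. Maulloo, D. Tan. Rate control for communication networks: Shadow prices, proportional fairness and stability. Journal of the Operational Research Society, 1998.

[16] T. Trafalis, A. Malyscheff. An analytic center machine. Machine Learning, 2002.

[17] A. Navon, A. Shamsian, I. Achituve, H. Maron, K. Kawaguchi, G. Chechik, E. Fetaya. Multi-task learning as a bargaining game. ICML, 2022.

[18] T. Zhang. Leave-one-out bounds for kernel methods. Neural Computation, 2003.

[19] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.

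## A Proofs

The constants $C,c>0$ may change from line to line. They may depend on the data, the model and the initialization, but not on time.

### A.1 Relating the loss to the constraints

**Lemma 3.**

*(a) If $\ell_i(M)\le\varepsilon$ and $\varepsilon$ is small enough, then $\gamma_i(M)\ge\log(1/\varepsilon)-C$, and $|\langle M,A\rangle-\beta|\le C\sqrt\varepsilon$ for all $(A,\beta)\in\mathcal A_i$.*

*(b) If $\langle M,A\rangle=\beta$ for all $(A,\beta)\in\mathcal A_i$, then $\ell_i(M)\le Ce^{-\gamma_i(M)}$.*

*(c) Under Assumption 1, there are $(B_0,T^0)\in\mathcal V$ and $U_0\in\mathcal S$ with $0<T_i^0\le\gamma_i(U_0)$ for all $i$.*

*Proof.* Fix an example with target $p$, attention map $\hat p$ and relevant set $R$. Then
$$\mathrm{KL}(p\|\hat p)=\mathrm{KL}\big(p\,\|\,\hat p(\cdot\mid R)\big)-\log\hat p(R),$$
and both terms are nonnegative. Also $\log(\hat p_j/\hat p_k)=\langle M,(x_j-x_k)q^\top\rangle$.

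For (a), the second term gives $\hat p(R^c)\le C\varepsilon$. Pinsker's inequality gives $\hat p_j=p_j+O(\sqrt\varepsilon)$ on $R$. Taking logarithms of ratios proves the claim.

For (b), the first term vanishes. The second is at most $\hat p(R^c)/\hat p(R)\le Ce^{-\gamma_i(M)}$.

For (c), take $W_k$ with $\mathcal L(W_k,\theta)\to0$ and put $T_i^0=1/g(\theta_i)$. By (a), $\langle W_k,A\rangle\to\beta T_i^0$ and $\gamma_i(W_k)\to\infty$. The matrices $A$ span $\mathcal S^\perp$, so the component of $W_k$ in $\mathcal S^\perp$ converges to some $B_0$ with $(B_0,T^0)\in\mathcal V$. The margins of the component in $\mathcal S$ then tend to infinity. That component serves as $U_0$ for large $k$. ∎

### A.2 Proof of Theorem 1

We use the elementary bound $y\le2\psi(y)+2$, which gives $y_i\le2(V+1)$.

**Step 1: the loss tends to zero.** Fix a large horizon $\bar t$. Take the reference point $\tau_i^\circ=1/T_i^0$ and $W^\circ=B_0+(\log\bar t)U_0$. By Lemma 3(b), its loss is at most $C/\bar t$. Lemma 1 gives
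$$\dot V\le\frac C{\bar t}(V+1)-\sum_iy_i\ell_i(\tau_iW).$$
Since $V(0)\le C\log^2\bar t$, Grönwall's inequality shows that for $t\le\bar t$,
$$V(t)+\int_0^t\sum_iy_i\ell_i(\tau_iW)\le C\log^2\bar t .$$
Hence $\tau_i\le C\log^2\bar t$ on $[0,\bar t]$.

By (1), $\langle W,\dot W\rangle=\sum_i\dot\theta_i$, so (5) is conserved and $\prod_i\tau_i\ge c$. Therefore $\tau_i\ge c(\log\bar t)^{-2(N-1)}$ on $[0,\bar t]$. As $\mathcal L$ is nonincreasing, the integral bound gives $\bar t\,\mathcal L(\bar t)\le C(\log\bar t)^{2N}$. Thus, for all large $t$,
$$\mathcal L(t)\le C(\log t)^{2N}/t,\qquad(\log t)^{-C}\le\tau_i(t)\le(\log t)^C. \tag{6}$$
This used only Assumption 1. From now on we also use Assumption 2.

**Step 2: the trajectory nearly satisfies (4).** Put $T_i=1/\tau_i(t)$ and $\bar T=\frac1N\sum_iT_i/T_i^\star$. We claim that for large $t$,
$$\langle W,U\rangle\ge(\log t-C\log\log t)\,\bar T. \tag{7}$$

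By (6) and Lemma 3(a),
$$|\langle W,A\rangle-\beta T_i|\le t^{-1/3},\qquad\gamma_i(W)\ge(\log t-C\log\log t)\,T_i .$$
The first bound puts $(W,T)$ within distance $Ct^{-1/3}$ of the linear space $\mathcal V$. By (6), some $\tilde T\in\mathcal T$ therefore satisfies $\tilde T_i=(1+O(t^{-1/4}))T_i$. The same bound shows that the component of $W$ in $\mathcal S^\perp$ has norm at most $C\bar T$.

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Since $\gamma_i(U)>0$, a large enough constant $C'$ makes $W'=\Pi W+C'\bar TU\in\mathcal S$ satisfy
$$\gamma_i(W')\ge\gamma_i(W)\ge(\log t-C\log\log t)\,\tilde T_i .$$
Apply (4) to $W'$ and $(\log t-C\log\log t)\tilde T$. Since $\langle W',U\rangle=\langle W,U\rangle+C'\bar T$, this proves (7).

**Step 3: a moving reference point.** Choose $B\in\mathcal S^\perp$ with $(B,T^\star)\in\mathcal V$. For large $t$, define $s=s(t)$ and $r=\sqrt{2Ns}$ by
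$$e^sr=\log t+2\log\log t .$$
Then $s=\log\log t+O(\log\log\log t)$ and $0<\dot s\le C/(t\log t)$. Take the reference point
$$\tau_i^\circ=e^s/T_i^\star,\qquad W^\circ=rU+e^{-s}B .$$
The matrix $\tau_i^\circ W^\circ=(e^srU+B)/T_i^\star$ meets the soft constraints of token $i$ exactly, and its margin is at least $e^sr-C$. By Lemma 3(b), the reference loss is at most $C/(t\log^2t)$.

Now $V=\frac12\|W-W^\circ\|^2+D$, where $D=\sum_i\psi(y_i)$, depends on $s$ as well as on $(W,\theta)$. Lemma 1 gives
$$\dot V\le\frac{C(V+1)}{t\log^2t}+\dot s\,\partial_sV. \tag{8}$$
Put $x=\langle W,U\rangle/r$. From $\partial_sW^\circ=(N/r)U-e^{-s}B$ and $\partial_sy_i=-y_i$ we get
$$\partial_sV\le N(1-x)+\sum_i(1-y_i)+Ce^{-s}(V+1).$$

Let $\epsilon_t=\log\log t/\log t$, and note that $e^{-s}\le C\epsilon_t$. Because $T_i/T_i^\star=e^{-s}/y_i$, inequality (7) and the AM–GM inequality give
$$x\ge(1-C\epsilon_t)\frac1N\sum_i\frac1{y_i}\ge(1-C\epsilon_t)\prod_iy_i^{-1/N}.$$
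Therefore $N(1-x)\le-N\log x\le\sum_i\log y_i+C\epsilon_t$, and so $\partial_sV\le-D+C\epsilon_t(V+1)$. Substituting into (8),
$$\dot V\le-D\dot s+\frac{C\log\log t}{t\log^2t}\,(V+1). \tag{9}$$

The coefficient of $V+1$ is integrable in $t$, so $V$ is bounded. The last term of (9) is then integrable, so $V$ converges and $\int D\,ds<\infty$. Boundedness of $V$ gives $W=rU+O(1)$. Since $r-\sqrt{2N\log\log t}\to0$, this is the claimed expansion of $W$.

**Step 4: the temperatures.** We show that $D\to0$. Boundedness of $D$ gives $\theta_i=s+O(1)$. Together with (5) and Step 3, this yields
$$\langle W,U\rangle^2=\|W\|^2+O(1)=2Ns+O(1).$$
Hence $\langle W,U\rangle=r+O(1/r)$.

Writing $\hat p_n$ for the current attention maps, we have
$$-G_i=\sum_{n:\,i(n)=i}\omega_n\sum_{j,k}p_{nj}\hat p_{nk}(x_{nj}-x_{nk})q_n^\top .$$
The projection $\Pi$ removes the terms with $j$ and $k$ both relevant. So $\Pi\dot W$ is a nonnegative combination of the matrices $\Pi Z$ with $Z\in\bigcup_i\mathcal Z_i$. Each has $\langle\Pi Z,U\rangle\ge\min_iT_i^\star>0$, and therefore
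$$\|\Pi\dot W\|\le C\,\frac d{dt}\langle W,U\rangle .$$

It follows that while $s$ increases by at most one, both $\Pi W$ and $rU$ move by $O(1/r)$. The components of $W$ and $W^\circ$ in $\mathcal S^\perp$ are $O(e^{-s})$ by Step 2. Thus the bounded quantity $\|W-W^\circ\|^2$ varies by $o(1)$ on unit intervals of $s$. As $V$ converges, the same is true of $D$. Together with $\int D\,ds<\infty$, this gives $D\to0$.

Hence $y_i\to1$, and $1/\tau_i\sim e^{-s}T_i^\star\sim\|W\|T_i^\star/\log t$. ∎

### A.3 Proof of Proposition 1

**Part (a).** Since $1/\kappa\le y_i\le\kappa$, Lemma 1 gives $\dot V\le-\mathcal L/\kappa+\kappa\mathcal L(W^\circ,\theta^\circ)$. Integrate, and use that $V\ge0$ and that $\mathcal L$ is nonincreasing.

**A change of time for one-hot targets.** The next facts are also used in A.4. For each hard constraint $Z$, let $\tau_Z$ be the inverse temperature of its example. Put $u_Z=\tau_Z\langle W,Z\rangle$ and $u_{\min}=\min_Zu_Z$. Then
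$$\mathcal L=\sum_n\omega_n\log\Big(1+\sum_{Z\text{ in example }n}e^{-u_Z}\Big).$$
Suppose $u_{\min}>0$. Up to constant factors, $\rho_Z=-\partial\mathcal L/\partial u_Z$ equals $e^{-u_Z}$ and $\mathcal L$ equals $e^{-u_{\min}}$.

The quantity $\Lambda=\frac12\|W\|^2$ satisfies $\dot\Lambda=\sum_Z\rho_Zu_Z>0$, so it can serve as time. With the probability weights $\pi_Z=\rho_Zu_Z/\dot\Lambda$, the vector $\Theta$ of all parameters obeys
$$\frac{d\Theta}{d\Lambda}=\sum_Z\pi_Z\nabla\log u_Z. \tag{10}$$
Suppose now that $u_{\min}\ge1$, and put $\Delta=u_Z-u_{\min}$. Then $\pi_Z\le C(1+\Delta)e^{-\Delta}$ and $\log(u_Z/u_{\min})\le\Delta/u_{\min}$. Hence
$$\sum_Z\pi_Z\log(u_Z/u_{\min})\le C/u_{\min}. \tag{11}$$

**Part (b).** By (a) and Assumption 1, $\mathcal L\to0$. Thus $u_{\min}\to\infty$ and $\Lambda\to\infty$. Let $\bar\gamma=\min_i\gamma_i(U^{\rm svm})$, so that $u_{\min}\le\tau_+\bar\gamma\|W\|$. By (10),
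$$\frac d{d\Lambda}\langle W,U^{\rm svm}\rangle\ge\sum_Z\pi_Z\frac{\bar\gamma\,\tau_Z}{u_Z}\ge\frac1{\sqrt{2\Lambda}}\sum_Z\pi_Z\,\frac{\tau_Z}{\tau_+}\,\frac{u_{\min}}{u_Z}.$$
Also $d\theta_i/d\Lambda=(g'/g)(\theta_i)\sum_{Z\in\mathcal Z_i}\pi_Z\ge0$. So for each token, either $\tau_i\to\tau_+$, or $\theta_i$ converges and $\sum_{Z\in\mathcal Z_i}\pi_Z$ is integrable in $\Lambda$.

By this and (11), the last sum in the display is at least $1-o(1)$ minus an integrable function. Integrating gives $\langle W,U^{\rm svm}\rangle\ge(1-o(1))\sqrt{2\Lambda}=(1-o(1))\|W\|$. ∎

### A.4 Proof of Theorem 2

**The program.** The condition on $\mathcal L(0)$ gives $u_{\min}\ge c$ at all times. In particular, all margins of $W(0)$ are positive.

The minimum defining $\mathcal N$ is attained at a vertex of $\mathcal P$. So $\mathcal N$ is continuous, concave and positively homogeneous on $\mathcal K$, and it is positive at $W(0)$. As in Lemma 2, its maximizer $U$ is unique and has norm one. For $W\in\mathcal K$ and $\varepsilon>0$,
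$$\mathcal N(U)+\varepsilon\mathcal N(W)\le\mathcal N(U+\varepsilon W)\le\mathcal N(U)\|U+\varepsilon W\|.$$
Letting $\varepsilon\to0$ gives $\mathcal N(W)\le\mathcal N(U)\langle U,W\rangle$.

For $\Theta=(W,a)$ with positive margins, put
$$h(\Theta)=\log u_{\min}=\min_n\big[\langle a,\phi_n\rangle+\log\gamma_n(W)\big].$$
A minimum is at most its average under any $\alpha\in\mathcal P$. Hence
$$h(\Theta)\le\langle a,\phi^\star\rangle+\log\mathcal N(W)\le\langle a,\phi^\star\rangle+\log\big(\mathcal N(U)\langle U,W\rangle\big). \tag{12}$$

**Growth.** Let $F=d\Theta/d\Lambda$. By (10), its $a$-component is a convex combination of the features. So $\|F\|\ge\|\phi^\star\|$ and $\|da/d\Lambda\|\le C$.

Since $\dot\Lambda\ge c\,u_{\min}\mathcal L$, we have $\dot{\mathcal L}=-\dot\Lambda^2\|F\|^2\le-c\mathcal L^2$, and so $\mathcal L\to0$. Bounded $\Lambda$ would keep $\Theta$ bounded and the loss away from zero, so $\Lambda\to\infty$. For large $\Lambda$,
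$$\frac d{d\Lambda}\log\frac1{\mathcal L}=\frac{\dot\Lambda\|F\|^2}{\mathcal L}\ge c\,u_{\min}\ge c\log\frac1{\mathcal L}.$$
It follows that $u_{\min}\ge ce^{c\Lambda}$.

Each function $\log u_Z=\langle a,\phi_n\rangle+\log\langle W,Z\rangle$ is jointly concave in $(W,a)$. By (10) and (11), every $\Theta^\circ$ with positive margins therefore satisfies
$$\langle F,\Theta-\Theta^\circ\rangle\le h(\Theta)-h(\Theta^\circ)+Ce^{-c\Lambda}. \tag{13}$$

**The reference curve.** Let $J$ be the set of $n$ with $\alpha_n>0$ for some $\alpha\in\mathcal P$. We use three facts.

1. By the definition of $\phi^\star$, $\langle\phi^\star,\phi_n-\phi^\star\rangle\ge0$ for all $n$.
2. The indices in $J$ are exactly those whose features lie in the smallest face of the convex hull that contains $\phi^\star$. So there is a vector $v$ for which $\langle v,\phi_n-\phi^\star\rangle$ is $0$ on $J$ and at least $2$ off $J$.
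3. Since $\mathcal N(U)>0$, we have $\gamma_n(U)>0$ on $J$. Duality for the linear program $\min_{\alpha\in\mathcal P}\sum_{n\in J}\alpha_n\log\gamma_n(U)$ gives a vector $b$ with $\langle b,\phi_n-\phi^\star\rangle+\log\gamma_n(U)\ge\log\mathcal N(U)$ on $J$.

With $r=\sqrt{2\Lambda}$, define $\Theta^\circ=(W^\circ,a^\circ)$ by
$$W^\circ=rU+W(0)/\Lambda,\qquad a^\circ=\Lambda\phi^\star+b+(\log\Lambda)\,v .$$
Consider $\langle a^\circ,\phi_n-\phi^\star\rangle+\log\gamma_n(W^\circ)$. For $n\in J$ it is at least $\log(r\mathcal N(U))$. For $n\notin J$ it is at least $2\log\Lambda-\log\Lambda-C$, which exceeds $\log(r\mathcal N(U))$ for large $\Lambda$. Thus
$$h(\Theta^\circ)\ge\langle a^\circ,\phi^\star\rangle+\log(r\mathcal N(U)). \tag{14}$$

**Comparison.** Put $F^\circ=(U/r,\phi^\star)$. Combining (12)–(14) with $\log x\le x-1$,
$$\langle F,\Theta-\Theta^\circ\rangle\le\langle a-a^\circ,\phi^\star\rangle+\frac{\langle U,W\rangle}r-1+Ce^{-c\Lambda}\le\langle F^\circ,\Theta-\Theta^\circ\rangle+C\Lambda^{-3/2}.$$
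Also $d\Theta^\circ/d\Lambda=F^\circ+O(1/\Lambda)$. So $E=\|\Theta-\Theta^\circ\|$ satisfies $d(E^2)/d\Lambda\le C(1+E)/\Lambda$. This gives $d\sqrt{1+E^2}/d\Lambda\le C/\Lambda$, and hence $E=O(\log\Lambda)$. Since $r=\|W\|$, the theorem follows. ∎

### A.5 Proof of Theorem 3

Draw $m+1$ tokens, and number the distinct ones $1,\dots,N$. Let $U$ be their Nash solution. Optimizing over the norm shows that $M=\sqrt N\,U$ maximizes
$$f(M)=\sum_i\log\gamma_i(M)-\tfrac12\|M\|^2 .$$
The optimality condition is $M=\sum_i\bar Z_i/\gamma_i(M)$, where $\bar Z_i\in\operatorname{conv}\mathcal Z_i$ is a supergradient of $\gamma_i$ at $M$.

Leave out one draw. If its token occurs again, the Nash solution is unchanged and makes no error on it. Otherwise, let $i$ be its token, and let $M^{-i}$ maximize $f_{-i}=f-\log\gamma_i$, the objective with the $i$-th term deleted. This function is $1$-strongly concave and has the supergradient $-\bar Z_i/\gamma_i(M)$ at $M$. Hence $\|M-M^{-i}\|\le R_i/\gamma_i(M)$.

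If $M^{-i}$ errs on $i$, then $\gamma_i(M)\le R_i\|M-M^{-i}\|\le R_i^2/\gamma_i(M)$, so $\gamma_i(M)\le R_i$. By (4),
$$\sum_{i:\ M^{-i}\text{ errs on }i}\frac{\gamma_i(W^\star)}{R_i}\le\sum_i\frac{\gamma_i(W^\star)}{\sqrt N\,\gamma_i(U)}\le\sqrt N\le\sqrt{m+1}.$$
The $m+1$ draws are exchangeable. Taking expectations and dividing by $m+1$ proves the upper bound.

For the lower bound, take the uniform distribution on $2m$ orthonormal queries, with two keys at unit distance. Choose the relevant key of each query by a fair coin. Then $R_\xi=1$, and some unit $W^\star$ has all margins equal to $1/\sqrt{2m}$. The fresh token is unseen with probability $(1-\frac1{2m})^m\ge\frac12$. In that case every rule errs with probability at least $\frac12$. Some fixed outcome of the coins attains the resulting bound. ∎

### A.6 Proof of Theorem 4

**The distribution.** Let $e_1,e_2,e_3,f_1,\dots,f_{m^2}$ be an orthonormal basis. Put $\kappa=\tau_+/\tau_-$ and $\delta=1/(2\kappa(6m+8))$. Every token has one example, with the same two keys $x_1,x_2$ at unit distance.

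- There are $m^2$ *ordinary* tokens, with queries $e_1+f_k$ and relevant key $x_1$. They are equally likely and have total probability $1-2/\sqrt m$.
- There are two *close* tokens, with queries $e_3\pm\delta(e_2-e_1)$ and relevant keys $x_1$ and $x_2$ respectively. Each has probability $1/\sqrt m$.

With $w=W^\top(x_1-x_2)$, the margins are $\langle w,z\rangle$ for
$$z_k=e_1+f_k,\qquad z_\pm=\pm e_3+\delta(e_2-e_1).$$
Let $w^\star=(e_1+2e_2)/\sqrt5$ and $W^\star=(x_1-x_2)w^{\star\top}$. All margins of $W^\star$ are positive, and $\gamma_\xi(W^\star)/R_\xi=1/\sqrt{10}$ on the ordinary tokens.

**Part (a).** By Theorem 3, the probability of an error on an ordinary token is at most $\sqrt{10/(m+1)}$. An error on a close token requires that token to be unseen, which has probability at most $2e^{-\sqrt m}/\sqrt m$. The sum is at most $4/\sqrt m$.

**Part (b).** For each training token put $u_z=\tau_z\langle w,z\rangle$ and $\rho_z=\omega_z/(1+e^{u_z})$. Then $\dot w=\sum_z\tau_z\rho_z\,z$.

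Since $\mathcal L\le\mathcal L(0)$, the $u_z$ are bounded below, and so $\sum_z\rho_z\ge c\mathcal L$. Hence $\langle\dot w,w^\star\rangle\ge c\mathcal L$ and $\dot{\mathcal L}\le-\|\dot W\|^2\le-c\mathcal L^2$. This gives $\mathcal L\le C/t$. Put $\lambda=(\log t)/\tau_-$. From some time $t_0>1$ on, every training margin is at least $\lambda/(2\kappa)$.

Suppose both close tokens are in the sample. Write $y=-\langle w,e_1\rangle$ and $v_k=\langle w,f_k\rangle$, so that ordinary token $k$ has margin $v_k-y$. For unseen $k$ we have $v_k=0$. It therefore suffices to show that $y>0$ for all large $t$.

For the at most $m$ seen indices $k$, the function $v_k$ is nonnegative and nondecreasing, and
$$\dot v_k\le Ct^{-2}\quad\text{whenever }v_k-y\ge2\lambda. \tag{15}$$
Let $Y(t)=\max\{0,\sup_{[t_0,t]}y\}$. For seen $k$ and $t\ge t_0$ we claim that
$$Y\le v_k\le Y+2\lambda+C. \tag{16}$$
The lower bound holds because $v_k>y$ after $t_0$ and $v_k$ is nondecreasing. The upper bound holds because $Y+2\lambda$ is nondecreasing, and by (15) the total growth of $v_k$ while it lies above this level is finite.

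Every $z$ is orthogonal to $e_1+e_2-\sum_kf_k$, and hence so is $w$. The average of the two close margins is therefore $\delta(\sum_kv_k+2y)$. By (16) and the choice of $\delta$,
$$(6m+8)\lambda=\frac\lambda{2\kappa\delta}\le\sum_kv_k+2y\le(m+2)Y+2m\lambda+C .$$
So $Y\ge3\lambda$ for large $t$. By (16), $v_k\ge3\lambda$ for every seen $k$.

At large times, whenever $y\le2$, inequality (15) now applies to every seen $k$ and gives $\dot y\ge-\sum_k\dot v_k\ge-Ct^{-2}$. Since $Y\to\infty$, there are arbitrarily late times $t_1$ with $y(t_1)\ge2$. For a late enough $t_1$, we get $y(t)\ge2-C/t_1>0$ for all $t\ge t_1$.

Thus $W(t)$ eventually errs on every unseen ordinary token. Both close tokens are in the sample with probability at least $1-2e^{-\sqrt m}$. The fresh token is ordinary and unseen with probability at least $1-2/\sqrt m-1/m$. By the union bound, both events hold with probability at least $1-4/\sqrt m$. ∎
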